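# Sharp inertial conditions and residual rates of a hybrid extragradient algorithm for split equilibrium problems and demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanjing, Suantai and Cho proved strong convergence of a hybrid inertial extragradient algorithm when its inertial parameters $\theta_n$ tend to zero. We determine how far this result can be improved. A nonnegative sequence guarantees convergence for all admissible data and step sizes if and only if $\liminf\theta_n=0$. A constant $\theta$ does so if and only if $-1\le\theta\le0$. For constant $\theta\ge-1$ and normalized data, the worst-case value of the best residual in $N$ iterations, truncated at 1, has exact order
$$\min\Big\{1,\ N^{-1/4}+(\theta^2/N)^{1/6}+\delta\sqrt{(\theta+\theta^2)_+}\Big\}.$$
Here $\delta=1$ under the original assumptions. Under a stronger Lipschitz condition, $\delta\in[0,1)$ is a bound on the change of the step sizes per iteration. For a subclass in which the first problem is an unconstrained Lipschitz variational inequality and the linear operator is onto, inertia in $(-1,0)$ together with a cycle of step sizes improves the order to $N^{-1/2}$.

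*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K15.

*Keywords.* Hybrid extragradient algorithm, inertia, split equilibrium problem, lower bound.

## 1. Introduction

Let $C_1,C_2$ be nonempty closed convex subsets of real Hilbert spaces $H_1,H_2$. For a bifunction $f_j:C_j\times C_j\to\mathbb R$, the *equilibrium problem* asks for a point of
$$EP(f_j)=\{x\in C_j: f_j(x,y)\ge0\text{ for all }y\in C_j\}.$$
Given a bounded linear operator $A:H_1\to H_2$, the *split equilibrium problem* asks for $x\in EP(f_1)$ with $Ax\in EP(f_2)$. We also require $x$ to be fixed by a mapping $T:H_1\to H_1$, and write
$$S=\{x\in Fix(T)\cap EP(f_1): Ax\in EP(f_2)\}.$$

The hybrid projection technique goes back to Haugazeau [7]; see also [3, 10]. He [8] used a projection method of this kind for monotone split equilibrium problems. Anh [1] combined the technique with the extragradient method of [14] to handle pseudomonotone bifunctions.

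In 2023, Hanjing, Suantai and Cho [6, Algorithm 3.1] proposed the following scheme, started from $x_1=w_0\in H_1$:
$$
\begin{cases}
q_n=P_{C_2}Ax_n,\quad y_n=\operatorname{prox}_{\beta_nf_2(q_n,\cdot)}(q_n),\quad t_n=\operatorname{prox}_{\beta_nf_2(y_n,\cdot)}(q_n),\\
v_n=P_{C_1}[x_n-\gamma_nA^*(Ax_n-t_n)],\\
z_n=\operatorname{prox}_{\lambda_nf_1(v_n,\cdot)}(v_n),\quad w_n=\operatorname{prox}_{\lambda_nf_1(z_n,\cdot)}(v_n),\\
s_n=w_n+\theta_n(w_n-w_{n-1}),\quad u_n=(1-\alpha_n)s_n+\alpha_nTs_n,\\
x_{n+1}=P_{D_n\cap Q_n}x_1.
\end{cases}\tag{1}
$$
Here $Q_n=\{y:\langle x_n-x_1,y-x_n\rangle\ge0\}$, and their set $D_n$ can be written as $\{y:\phi_n(y)\le0\}$, where
$$\phi_n(y)=\|u_n-y\|^2+\|w_n-y\|^2-\|x_n-y\|^2-\|s_n-y\|^2.$$
They proved that $x_n\to P_Sx_1$ if $\theta_n\ge0$ and $\theta_n\to0$ [6, Theorem 3.6]. The inertial term is intended to accelerate the method, but no rate is given.

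In the inertial CQ algorithm of Dong et al. [4], and in successors such as [13], the extrapolation acts on $x_n$ before any operator is applied, and its parameter need not vanish. In (1), it sits *between* the operators. We show that this position makes the inertia interact with changes in the step sizes.

Theorem 3.6 below gives the exact condition on bounded inertial sequences whose terms are all nonzero or all nonnegative. Theorem 3.9 gives the worst-case residual for constant or decreasing inertia. Theorem 3.11 shows that the interaction can produce acceleration when the inertia is negative.

The closest quantitative work known to us is that of Pang [12], who gave rates and lower bounds for Haugazeau's method without inertia. Inertia is known to slow some Krasnoselskii–Mann iterations [9], and negative momentum is known to help in games [5]. These results do not cover (1). In Lemma 3.8 we use the classical device of defining the problem after its orbit has been chosen [11].

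## 2. Preliminaries

For a convex function $g$ on a closed convex set $C$, let $\operatorname{prox}_g(x)$ be the minimizer of $g+\frac12\|\cdot-x\|^2$ on $C$. The point $y=\operatorname{prox}_g(x)$ satisfies
$$g(y')-g(y)\ge\langle x-y,y'-y\rangle\qquad(y'\in C).\tag{2}$$

We keep the assumptions of [6]. The set $S$ is nonempty; it is closed and convex. The mapping $T$ is *$k$-demicontractive* for some $k\in[0,1)$, that is,
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\qquad(x\in H_1,\ p\in Fix(T)),$$
and $T-I$ is demiclosed at zero. Each $f=f_j$ satisfies:

- **(b1)** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- **(b2)** $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for some $c_1,c_2>0$;
- **(b3)** $f(x,\cdot)$ is convex and subdifferentiable;
- **(b4)** $f$ is jointly sequentially weakly continuous.

After rescaling the bifunctions, the space $H_2$ and the step sizes, we may assume that $\|A\|\le1$ and that (b2) holds with $c_1=c_2=1/2$ for both bifunctions. This does not change $\{x_n\}$. The conditions of [6] on the parameters other than $\theta_n$ then say that, for some $\eta\in(0,1/9]$,
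$$
\begin{gathered}
\beta_n,\lambda_n\in[\eta,1-\eta],\qquad \alpha_n\in[\eta,1-k-\eta],\qquad\gamma_n\in[\eta,1/\eta],\\
2\gamma_n\|A^*(Ax_n-t_n)\|^2\le\|Ax_n-t_n\|^2.
\end{gathered}\tag{3}
$$
The value of $\gamma_n$ is irrelevant when $Ax_n=t_n$.

A *run* is an execution of (1) under these assumptions, with real $\theta_n$. We omit the stopping test of [6], which is passed only at a solution. The letters $c,K$ denote positive constants that depend only on $\eta$ and may change from line to line.

Some statements use a further condition, of a type due to Antipin [2]:

- **(b5)** $f_j(x,\cdot)-f_j(x',\cdot)$ is Lipschitz on $C_j$ with constant $\|x-x'\|/\eta$, for all $x,x'\in C_j$ and $j=1,2$.

In finite dimensions, $f(x,y)=\langle Fx,y-x\rangle$ satisfies (b1)–(b5) whenever $F$ is monotone and 1-Lipschitz.

**Definition 2.1.** The *residual* of iteration $n$ is
$$r_n=\max\{\|Ax_n-y_n\|,\|Ax_n-t_n\|,\|x_n-v_n\|,\|x_n-z_n\|,\|x_n-w_n\|,\|s_n-Ts_n\|\}.$$

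The fixed point residual is measured at $s_n$ because $T$ is evaluated only there and need not be continuous.

**Lemma 2.2** ([1]; see [6, Lemma 2.7]). *Let $f$ satisfy (b1)–(b3) on $C$ with $c_1=c_2=1/2$. Let $v\in C$, $\lambda>0$, $z=\operatorname{prox}_{\lambda f(v,\cdot)}(v)$ and $w=\operatorname{prox}_{\lambda f(z,\cdot)}(v)$. Then, for $p\in EP(f)$,*
$$\|w-p\|^2\le\|v-p\|^2-(1-\lambda)\big(\|v-z\|^2+\|z-w\|^2\big).$$

## 3. Main Results

In this section we write
$$p=P_Sx_1,\quad R=\|x_1-p\|,\quad h_n=x_{n+1}-x_n,\quad m_n=s_n-w_n,\quad\sigma_n=\theta_n+\theta_n^2.$$
Dilating both spaces reduces any run to one with $R\le1$. The function $\phi_n$ is affine, with gradient $2(x_n+m_n-u_n)$. Complex spaces carry their real inner product.

The first two lemmas adapt the standard analysis of hybrid methods [3, 6].

**Lemma 3.1.** *Every run is well defined, $\|x_n-x_1\|$ is nondecreasing, and*
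$$\|w_n-p\|\le\|x_n-p\|,\qquad cr_n^2\le-\phi_n(p),\tag{4}$$
$$\|x_n-x_1\|^2+\|x_n-p\|^2\le R^2,\qquad\sum_n\|h_n\|^2\le R^2.\tag{5}$$

*Proof.* Lemma 2.2 and the firm nonexpansiveness of $P_{C_2}$ give
$$\|t_n-Ap\|^2\le\|Ax_n-Ap\|^2-\tfrac\eta2\|Ax_n-y_n\|^2.$$
Hence $2\langle Ax_n-Ap,Ax_n-t_n\rangle\ge\|Ax_n-t_n\|^2+\frac\eta2\|Ax_n-y_n\|^2$.

Put $\hat x_n=x_n-\gamma_nA^*(Ax_n-t_n)$. By (3), $\|\hat x_n-x_n\|^2\le\frac{\gamma_n}2\|Ax_n-t_n\|^2$, so
$$\|\hat x_n-p\|^2\le\|x_n-p\|^2-\tfrac{\gamma_n}2\big(\|Ax_n-t_n\|^2+\eta\|Ax_n-y_n\|^2\big).$$
The projection $P_{C_1}$, Lemma 2.2 and demicontractivity give
$$\|w_n-p\|^2\le\|\hat x_n-p\|^2-\|\hat x_n-v_n\|^2-\eta\big(\|v_n-z_n\|^2+\|z_n-w_n\|^2\big),$$
$$\|u_n-p\|^2\le\|s_n-p\|^2-\alpha_n(1-k-\alpha_n)\|s_n-Ts_n\|^2.$$
These three inequalities imply (4). In particular, $p\in D_n$.

If $p\in Q_n$, then $x_{n+1}$ exists, and the projection inequality gives $p\in Q_{n+1}$. As $Q_1=H_1$, we have $p\in Q_n$ for all $n$, which gives the first part of (5). Finally, $x_{n+1}\in Q_n$ gives $\|h_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2$. □

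**Lemma 3.2.** *If $\liminf\|m_n\|=0$, then $x_n\to p$.*

*Proof.* Work along a subsequence on which $m_n\to0$ and $x_n\rightharpoonup\bar x$. From $\phi_n(x_{n+1})\le0$ and $h_n\to0$ we get $u_n-x_n\to0$. Thus $\phi_n(p)\to0$, and $r_n\to0$ by (4).

It follows that $v_n,z_n,s_n\rightharpoonup\bar x$. Since $\|q_n-y_n\|\le\|Ax_n-y_n\|$, also $q_n,y_n\rightharpoonup A\bar x$. Demiclosedness gives $\bar x\in Fix(T)$. Passing to the limit in (2) for $z_n$ and $y_n$, by (b1) and (b4), gives $\bar x\in S$.

Therefore $R\le\|\bar x-x_1\|\le\lim\|x_n-x_1\|$. By (5), the whole sequence converges to $p$. □

The next lemma separates the inertial term into a telescoping part and a part with the sign of $\sigma_n$.

**Lemma 3.3.** *Let $R\le1$. Put $b_n=\|w_n-p\|\le1$, $d_n=\|w_n-x_{n+1}\|\le2$ and $\Delta_n=\|w_n-w_{n-1}\|\le2$. For $n\ge2$,*
$$cr_n^2\le2\|u_n-x_n\|+\theta_n(b_n^2-b_{n-1}^2)+\sigma_n\Delta_n^2,\tag{6}$$
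$$\tfrac12\|u_n-x_n\|^2\le(2+|\theta_n|)\|h_n\|^2+2|\theta_n|d_{n-1}\|h_n\|+\theta_n(d_n^2-d_{n-1}^2)+\sigma_n\Delta_n^2,\tag{7}$$
$$d_n\le r_n+\|h_n\|,\qquad\Delta_n\le r_n+d_{n-1}.\tag{8}$$

*Proof.* For every $y$,
$$\|s_n-y\|^2-\|w_n-y\|^2=\theta_n\big(\|w_n-y\|^2-\|w_{n-1}-y\|^2\big)+\sigma_n\Delta_n^2.$$
For (6), take $y=p$ and use (4) and $\|x_n-p\|^2-\|u_n-p\|^2\le2\|u_n-x_n\|$.

For (7), take $y=x_{n+1}$ and use $\phi_n(x_{n+1})\le0$, together with
$$\tfrac12\|u_n-x_n\|^2\le\|u_n-x_{n+1}\|^2+\|h_n\|^2,$$
$$\big|\|w_{n-1}-x_{n+1}\|^2-d_{n-1}^2\big|\le2d_{n-1}\|h_n\|+\|h_n\|^2.$$
The bounds (8) are triangle inequalities. □

**Lemma 3.4.** *Assume (b5). In the first three lines of (1), replace $x_n$ by $x'$ and change each step size by at most $\delta$, within the intervals in (3). The resulting point $w'$ satisfies*
$$\|w_n-w'\|\le K(\|x_n-x'\|+\delta r_n).$$

*Proof.* Let $y=\operatorname{prox}_{\lambda g}(x)$ and $y'=\operatorname{prox}_{\lambda'g'}(x')$, where $g-g'$ is $L$-Lipschitz. Multiply (2) for $y$ by $\lambda'/\lambda$ and add (2) for $y'$. This gives
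$$\|y-y'\|\le\|x-x'\|+\lambda'L+|1-\lambda'/\lambda|\,\|x-y\|.$$
Apply this in turn to $y_n,t_n,v_n,z_n,w_n$, viewing $v_n$ as a proximal step for a linear function on $C_1$. In each case $\|x-y\|\le2r_n$. □

We now construct a linear problem on which the algorithm can stop moving. For $0<\varepsilon\le1/8$ and numbers $|\kappa_n|\le1/2$, take
$$
\begin{gathered}
H_j=C_j=\mathbb C,\quad A=I,\quad Tx=\bar x,\quad f_j(x,y)=\langle F_jx,y-x\rangle,\\
F_1x=2i\varepsilon x,\quad F_2x=-8i\varepsilon x,\quad\alpha_n=\beta_n=\lambda_n=\tfrac12,\quad\gamma_n=\frac{1+\kappa_n}{4(1+3\varepsilon^2)}.
\end{gathered}\tag{9}
$$
Here $T$ is complex conjugation, $k=0$, $S=\{0\}$ and $\gamma_n\in[1/9,3/8]$. Conditions (3) and (b1)–(b5) hold.

**Lemma 3.5.** *For the data (9), $r_n\ge4\varepsilon|x_n|$ and $w_n=\omega_nx_n$, where $\operatorname{Im}\omega_n=\kappa_n\varepsilon$ and $0<1-\operatorname{Re}\omega_n<6\varepsilon^2$. Suppose that $x_n$ is real and positive, and write $\operatorname{Im}w_{n-1}=\kappa'\varepsilon x_n$. If*
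$$\big(\kappa_n+\theta_n(\kappa_n-\kappa')\big)^2\ge\kappa_n^2+36\varepsilon^2,\tag{10}$$
*then $\phi_n(x_n)<0$ and $x_{n+1}=x_n$.*

*Proof.* We have $y_n=(1+4i\varepsilon)x_n$, $t_n=(1+4i\varepsilon-16\varepsilon^2)x_n$ and $w_n=(1-i\varepsilon-\varepsilon^2)v_n$. Therefore
$$\omega_n=1-\varepsilon^2-i\varepsilon+4\gamma_n\big(-3\varepsilon^2+4\varepsilon^4+i\varepsilon(1+3\varepsilon^2)\big),$$
which gives the first assertions.

Since $u_n=\operatorname{Re}s_n$ and $x_n$ is real,
$$\phi_n(x_n)=|w_n-x_n|^2-(\operatorname{Im}s_n)^2<\varepsilon^2x_n^2\Big(36\varepsilon^2+\kappa_n^2-\big(\kappa_n+\theta_n(\kappa_n-\kappa')\big)^2\Big).$$
Under (10), the point $x_n=P_{Q_n}x_1$ thus lies in $D_n$, so $x_{n+1}=x_n$. □

**Theorem 3.6.** *Let $\{\theta_n\}$ be a bounded real sequence, and consider the condition*

**(I)** *either $\liminf|\theta_n|=0$, or for every $a>0$ the set $\{n:-1-a\le\theta_n\le0\}$ contains arbitrarily long intervals of integers.*

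*(i) If (I) holds, every run converges strongly to $P_Sx_1$.*

*(ii) Suppose that (I) fails, and that the $\theta_n$ are all nonzero or all nonnegative. Then some run with data of the form (9) is eventually constant at a point outside $S$.*

*Proof.* (i) Assume $R\le1$. If $\liminf|\theta_n|=0$, Lemma 3.2 applies because $\|m_n\|\le2|\theta_n|$.

Otherwise there are $a>0$ and intervals $I_j\subset\{2,3,\dots\}$, with $|I_j|\to\infty$, on which $-1-1/j\le\theta_n\le-a$. On $I_j$ we have $\theta_n/|\theta_n|=-1$ and $\sigma_n/|\theta_n|\le1/j$.

Divide (7) by $|\theta_n|$ and average over $I_j$. The differences telescope, so by (5) the average of $\|u_n-x_n\|^2$ tends to zero. The same operation on (6) shows that the average of $r_n^2$ tends to zero. By (8), so does the average of $\Delta_n^2$. Hence $\liminf\|m_n\|=0$, and Lemma 3.2 applies.

(ii) Choose $a\in(0,1]$ and integers $L,n_0\ge1$ with two properties. First, $|\theta_n|\ge a$ for $n\ge n_0$. Second, any $L$ consecutive indices include one with $\theta_n\notin[-1-a,0]$; call such an index a *reset*. If no $\theta_n$ vanishes, we take $n_0=1$.

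Put $\mu=(1+a)^{1/L}$, $\kappa_n=0$ for $n<n_0$, and $\kappa_{n_0}=1/2$. For $n>n_0$ put
$$\kappa_n=\begin{cases}-\frac12\operatorname{sign}\kappa_{n-1}&\text{if $n$ is a reset},\\ \kappa_{n-1}/\mu&\text{otherwise}.\end{cases}$$
Then $|\kappa_n|\ge1/(2+2a)\ge1/4$ for $n\ge n_0$.

Let $\Lambda=1+a(\mu-1)\in(1,1+a]$. We claim that, if $n>n_0$ and $\kappa'/\kappa_{n-1}\ge1$, then
$$|1+\theta_n(1-\kappa'/\kappa_n)|\ge\Lambda.\tag{11}$$
If $n$ is not a reset, this follows from $\theta_n\le-a$ and $\kappa'/\kappa_n\ge\mu$. At a reset, it follows from $1-\kappa'/\kappa_n\ge1+1/(1+a)$ and the fact that $\theta_n\ge a$ or $\theta_n<-1-a$.

Take $36\varepsilon^2\le(\Lambda^2-1)/16$. Then (11) implies (10). It remains to choose the starting point.

*Case $\theta_{n_0}>0$.* Take $x_1=1$. For $n<n_0$, the points $x_n,w_n,s_n$ are real, $u_n=s_n$, and $x_{n+1}=(x_n+w_n)/2>0$. At $n=n_0$ we have $\kappa'=0$, so (11) holds there too. By induction, $\kappa'=\kappa_{n-1}$ at every later step, and Lemma 3.5 gives $x_n=x_{n_0}>0$ for all $n\ge n_0$.

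*Case $\theta_{n_0}<0$.* Here $n_0=1$. Put $b=-\theta_1/2$ and $x_1=1+i\varepsilon(b+\tau)$, where $\tau\in[\sqrt b/2,2\sqrt b]$. As $\varepsilon\to0$, up to errors $O(\varepsilon^2)$ uniform in $\tau$,
$$w_1=1+i\varepsilon(b+\tau+\tfrac12),\qquad s_1=1+i\varepsilon(\tau+\tfrac12),\qquad u_1=1.$$
Thus the coefficients of the affine function $y\mapsto\varepsilon^{-2}\phi_1(1+\varepsilon y)$ are within $O(\varepsilon)$ of those of $b-\tau^2+2\tau\operatorname{Im}y$. The latter function is positive at $y=i(b+\tau)$. Hence
$$x_2=P_{D_1}x_1=1+i\varepsilon\frac{\tau^2-b}{2\tau}+O(\varepsilon^2).$$
For small $\varepsilon$, the intermediate value theorem provides a $\tau$ for which $x_2$ is real and positive. At $n=2$ we then have $\kappa'=b+\tau+\frac12+O(\varepsilon)\ge\kappa_1$. Now (11), Lemma 3.5 and induction give $x_n=x_2$ for all $n\ge2$. □

**Corollary 3.7.** *A constant $\theta\in\mathbb R$ makes every run converge to $P_Sx_1$ if and only if $-1\le\theta\le0$. A nonnegative sequence $\{\theta_n\}$, bounded or not, does so if and only if $\liminf\theta_n=0$.*

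*Proof.* Apply Theorem 3.6. For nonnegative sequences, its proof does not use boundedness. □

We turn to rates, under the condition

**(M)** $\{\theta_n\}$ is either constant with value at least $-1$, or nonnegative and nonincreasing.

In the next construction the iterates follow a slow spiral, and $T$ almost undoes each extragradient step.

**Lemma 3.8.** *Assume (M), and let $N\ge1$. Let the other parameters lie in the intervals in (3) with $k=0$, and let $\lambda_n$ be constant unless $\theta_n\equiv0$. Then there is a run with $H_j=C_j=\mathbb C^2$, $A=I$, $f_2=0$ and $R=1$ such that*
$$\min_{n\le N}\|x_n-z_n\|\ge c\min\{1,\ N^{-1/4}+(\theta_N^2/N)^{1/6}\}.$$
*In this run, $f_1(x,y)=\langle Fx,y-x\rangle$ with $F$ linear, skew and of norm at most 1, and $T$ is smooth and quasi-nonexpansive.*

*Proof.* **Step 1: the orbit.** Put $\bar\tau=\eta/64$, $\rho=\bar\tau/10$ and $\zeta=1+\rho(i-1)$. The first $N$ iterations do not involve $\theta_{N+1}$, so we set $\theta_{N+1}=\theta_N$.

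For $1\le n\le N$, let $\psi_n=N^{-1/2}$ if the inertia is constant, and otherwise let
$$\psi_n=\frac{1+\theta_N}{(1+\theta_{n+1})\sqrt N}.$$
Define $x_1=(0,1)$, $\nu_1=(1,i-1)$, $\xi_2=\rho$, and, for $n\ge2$,
$$x_n=(\xi_n,\zeta),\qquad\xi_{n+1}=(1+i\psi_n)\xi_n,\qquad\nu_n=\big((1+i)\xi_n/\rho,\ i-1\big).$$
Since $\sum\psi_n^2\le1$, we have $\rho^2\le|\xi_n|^2\le3\rho^2$. Also $h_1=\rho\nu_1$, $h_n=\psi_n(i\xi_n,0)$ for $n\ge2$, $\langle\nu_n,x_1\rangle=-1$ and $\|x_{n+1}-x_1\|\le3\rho$. Consequently, for $n\le N$,
$$
\begin{gathered}
\tfrac12\le\|x_n\|\le1,\qquad3\le\|\nu_n\|^2\le8,\qquad\rho\psi_n\le\|h_n\|\le2\rho,\\
\langle\nu_n,h_n\rangle\ge\|h_n\|,\qquad\langle\nu_n,x_{n+1}\rangle\le-\tfrac12.
\end{gathered}\tag{12}
$$
For $n\ge2$ we also have
$$\langle\nu_n,h_{n-1}\rangle\ge\|h_{n-1}\|,\qquad\langle ix_n,h_{n-1}\rangle\ge\rho\|h_{n-1}\|.\tag{13}$$
Indeed, these inner products equal $3\rho$ and $\rho$ for $n=2$. For $n\ge3$ they equal $\psi_{n-1}(1+\psi_{n-1})|\xi_{n-1}|^2/\rho$ and $\psi_{n-1}|\xi_{n-1}|^2$.

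For $n\ge2$, the vector $h_n$ is orthogonal to $x_n-x_1$, and
$$x_{n+1}-x_1=(1-\psi_n)(x_n-x_1)+\psi_n\rho\nu_n.$$
The optimality conditions for a projection therefore give $x_{n+1}=P_{D_n\cap Q_n}x_1$, provided that
$$D_n=\{y:\langle\nu_n,y-x_{n+1}\rangle\ge0\}.\tag{14}$$
The same is true for $n=1$. We will choose $T$ so that (14) holds.

**Step 2: the bifunction.** Let
$$\varepsilon=c_0\min\big\{1,\max\{N^{-1/4},(\theta_N^2/N)^{1/6}\}\big\},$$
where $c_0>0$ is sufficiently small in terms of $\eta$. Take $Fx=-i\varepsilon x$ if the inertia is nonnegative, and $Fx=i\varepsilon x$ if it is negative. Put $a=\lambda_n\varepsilon$ or $a=-\lambda_n\varepsilon$, respectively. Then
$$v_n=x_n,\qquad z_n=(1+ia)x_n,\qquad w_n=\omega x_n,\qquad\omega=1-a^2+ia.$$
In particular, $\|x_n-z_n\|\ge\eta\varepsilon/2$, as required.

Put $e_n=w_n-x_n$. Then $\|e_n\|^2\le2\varepsilon^2$, $\|x_n\|^2-\|w_n\|^2\le\varepsilon^2$ and $\frac12\le|\omega|<1$. Moreover, $m_1=\theta_1e_1$, and $m_n=\theta_n\omega h_{n-1}$ for $n\ge2$. The numbers $a,\omega$ can depend on $n$ only when all $m_n$ vanish.

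Since $\bar\omega(\omega-1)=a^4+ia$, the second inequality in (13) gives
$$\langle e_n,m_n\rangle=\theta_n\langle(a^4+ia)x_n,h_{n-1}\rangle\ge\tfrac12\eta\rho\varepsilon\|m_n\|\qquad(n\ge2).\tag{15}$$

**Step 3: the half-spaces.** We seek $u_n$ of the form $x_n+m_n+\tau\nu_n$. Then $\nabla\phi_n=-2\tau\nu_n$, and expansion gives
$$\phi_n(x_{n+1})=g_n(\tau):=\tau^2\|\nu_n\|^2+2\tau\langle\nu_n,m_n-h_n\rangle-2\langle e_n,m_n\rangle.$$
Every positive root of $g_n$ yields (14). We show that there is a root $\tau_n\in[\underline\tau,\bar\tau]$, where $\underline\tau=16\varepsilon^2/\eta$.

First consider the upper endpoint. For nonnegative inertia, $\langle\nu_n,m_n\rangle\ge\frac12\|m_n\|$. This follows from (13) and $|\omega-1|\le2\varepsilon$ when $n\ge2$, and from $\langle\nu_1,e_1\rangle=a+a^2\ge\|e_1\|$ when $n=1$. Hence
$$g_n(\bar\tau)\ge3\bar\tau^2-12\rho\bar\tau+(\bar\tau-4\varepsilon)\|m_n\|>0.$$
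For inertia in $[-1,0)$ we have $\|m_n\|,\|e_n\|\le2\rho$, so
$$g_n(\bar\tau)\ge3\bar\tau^2-24\rho\bar\tau-8\rho^2>0.$$

Next let $n\ge2$. We have
$$\varepsilon\psi_n+|\theta_n|\psi_{n-1}\ge(\varepsilon+|\theta_N|)/\sqrt N.$$
This is an equality for constant inertia. Otherwise it holds because $\psi_n\ge\psi_{n-1}$ and $\theta\mapsto(\varepsilon+\theta)/(1+\theta)$ is increasing. Together with (12) and (15), it gives, for small $c_0$,
$$
\begin{aligned}
g_n(\underline\tau)&\le8\underline\tau^2-2\underline\tau\|h_n\|+(6\underline\tau-\eta\rho\varepsilon)\|m_n\|\\
&\le K\varepsilon^4-c\varepsilon(\varepsilon+|\theta_N|)/\sqrt N<0.
\end{aligned}
$$

Finally let $n=1$. If $\theta_1\ge0$, then $\langle e_1,m_1\rangle\ge\eta\varepsilon\|m_1\|$, so
$$g_1(\underline\tau)\le3\underline\tau^2-6\rho\underline\tau+(6\underline\tau-2\eta\varepsilon)\|m_1\|<0.$$
If $\theta_1<0$, then $g_1(\rho)\le-3\rho^2+K\varepsilon<0$, and $\rho\in[\underline\tau,\bar\tau]$. Thus $\tau_n$ exists in every case.

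**Step 4: the mapping.** We need $Ts_n=\hat s_n:=s_n+(u_n-s_n)/\alpha_n$. By (12),
$$\phi_n(0)=2\tau_n\langle\nu_n,x_{n+1}\rangle\le-\tau_n,$$
so $\|s_n\|^2-\|u_n\|^2\ge\tau_n-\varepsilon^2$. Since $s_n-u_n=e_n-\tau_n\nu_n$,
$$
\begin{aligned}
\alpha_n(\|s_n\|^2-\|\hat s_n\|^2)&=\|s_n\|^2-\|u_n\|^2-\frac{1-\alpha_n}{\alpha_n}\|s_n-u_n\|^2\\
&\ge\tau_n-\frac{4\varepsilon^2+16\tau_n^2}{\eta}\ge\frac{\tau_n}2>0.
\end{aligned}\tag{16}
$$

We check that $s_1,\dots,s_N$ are distinct, using that $|\xi_n|$ strictly increases.

- If $\theta_n\equiv0$, the ratios of their two coordinates are distinct.
- If $\theta_n\equiv-1$, they are $x_1,\omega x_1,\omega x_2,\dots$, and $|\omega|<1$.
- Otherwise, put $\mu=(1+\theta_N)/\sqrt N>0$. Then $s_2=\omega(x_1+(1+\theta_2)h_1)$, and $s_n=\omega((1+i\mu)\xi_{n-1},\zeta)$ for $n\ge3$. Only $s_1$ has first coordinate zero. An equality $s_2=s_n$ with $n\ge3$ would force $\theta_2=0$ and $\rho=(1+i\mu)\xi_{n-1}$, which is impossible in modulus.

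By (16), there are disjoint balls $B_n$ centered at $s_n$ on which $\|y\|>\|\hat s_n\|$. Choose smooth functions $0\le\chi_n\le1$ supported in $B_n$ with $\chi_n(s_n)=1$, and put
$$Ty=\sum_{n=1}^N\chi_n(y)\hat s_n.$$
Then $T0=0$ and $\|Ty\|<\|y\|$ for $y\ne0$. Hence $T$ is quasi-nonexpansive, $T-I$ is demiclosed at zero, and $S=\{0\}$. By induction, (1) generates the prescribed orbit. □

Fix $\eta$ and $\{\theta_n\}$. Let $\mathcal R_1$ be the class of all runs with $R\le1$. For $0\le\delta<1$, let $\mathcal R_\delta$ consist of those runs in $\mathcal R_1$ that satisfy (b5) and
$$|\beta_n-\beta_{n-1}|,\ |\gamma_n-\gamma_{n-1}|,\ |\lambda_n-\lambda_{n-1}|\le\delta\qquad(n\ge2).$$
Define
$$E_N(\delta)=\sup_{\mathcal R_\delta}\min\{1,r_1,\dots,r_N\},$$
$$\Psi_N(\theta,\delta)=\min\Big\{1,\ N^{-1/4}+(\theta^2/N)^{1/6}+\delta\sqrt{(\theta+\theta^2)_+}\Big\}.$$

**Theorem 3.9.** *Assume (M). For all $N\ge2$ and $0\le\delta\le1$,*
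$$c\,\Psi_N(\theta_N,\delta)\le E_N(\delta)\le K\,\Psi_N(\theta_{\lceil N/2\rceil},\delta).$$
*The lower bound holds already for linear monotone variational inequalities and smooth quasi-nonexpansive mappings in dimension at most four.*

*Proof.* **Lower bound.** Lemma 3.8, with constant step sizes, accounts for the first two terms of $\Psi_N$.

If the third term is nonzero, then $\delta>0$ and $\theta_n\ge\theta_N>0$ for $n\le N$. Use (9) with
$$x_1=1,\qquad\kappa_n=(-1)^n\delta/2,\qquad\varepsilon=\min\{1/8,\ \delta\sqrt{\sigma_N}/12\}.$$
This run belongs to $\mathcal R_\delta$. While the iterate remains at 1, we have $\kappa'\in\{0,-\kappa_n\}$. The left side of (10) is then at least $(1+\theta_N)^2\delta^2/4$, so (10) holds. By Lemma 3.5, $x_n=1$ and $r_n\ge4\varepsilon$ for $n\le N$. The larger of the two lower bounds proves the claim.

**Upper bound.** Put $\vartheta=|\theta_{\lceil N/2\rceil}|$ and $\sigma=(\sigma_{\lceil N/2\rceil})_+$. Summing over $N/2<n\le N$, let
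$$X=\sum r_n^2,\qquad Y=\sum\|u_n-x_n\|^2,\qquad Z=\sum\Delta_n^2.$$
By (5) and (8), $\sum d_{n-1}^2\le K(1+X)$. Since $\{\theta_n\}$ is monotone, summation by parts bounds the sums of $\theta_n(b_n^2-b_{n-1}^2)$ and $\theta_n(d_n^2-d_{n-1}^2)$ by $K\vartheta$. Thus (6), (7) and the Cauchy–Schwarz inequality give
$$cX\le2\sqrt{NY}+K\vartheta+\sigma Z,\qquad Y\le K(1+\vartheta+\vartheta\sqrt X)+2\sigma Z.\tag{17}$$
Moreover, $Z\le K(1+\delta^2X)$. This follows from (8) if $\delta=1$, and from Lemma 3.4 if $\delta<1$.

We may assume that $\vartheta^2\le N$ and that $\sigma\delta^2$ is below a small constant depending on $\eta$. Otherwise the claim follows from $E_N\le1$. We can then absorb the term $K\sigma\delta^2X$ in the first inequality of (17), obtaining $X\le K(\sqrt{NY}+1+\vartheta^2)$. Squaring and using the second inequality gives
$$X^2\le KN\big(1+\vartheta^2+\vartheta\sqrt X+\sigma\delta^2X\big).$$
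Comparison with the largest term on the right yields
$$X/N\le K\big(N^{-1/2}+(\vartheta^2/N)^{1/2}+(\vartheta^2/N)^{1/3}+\sigma\delta^2\big).$$
The second term is at most the third, and $\min_{n\le N}r_n^2\le2X/N$. □

In the range covered by [6], we obtain the following exponents.

**Corollary 3.10.** *For $\theta_n=n^{-a}$ with $a>0$, up to constants depending on $a$ and $\eta$,*
$$E_N(1)\asymp N^{-\min\{1/4,\ a/2\}},\qquad E_N(0)\asymp N^{-\min\{1/4,\ (1+2a)/6\}}.$$

Theorem 3.9 takes the worst case over the step sizes as well as the data. When $-1<\theta<0$, the last term of (7) is negative. It can be exploited by choosing step sizes that force $w_n$ to move.

**Theorem 3.11.** *Consider the runs with the following properties:*

- *$C_1=H_1$ and $f_1(x,y)=\langle Fx,y-x\rangle$, where $F$ is 1-Lipschitz;*
- *(b5) holds, and $\|A^*y\|\ge\eta\|y\|$ for all $y\in H_2$;*
- *$\beta_n$ is constant, and $(\gamma_n,\lambda_n)$ cycles through $(\frac14,\frac14),(\frac12,\frac14),(\frac12,\frac12)$.*

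*(i) If $\theta_n\equiv\theta\in(-1,0)$, every such run satisfies*
$$\sum_{n=1}^\infty r_n^2\le\frac{KR^2}{\theta^2(1+\theta)^2}.$$

*(ii) For each $\theta\in(-1,0)$ and each $N$, some such run with $\theta_n\equiv\theta$ and $R=1$ has $\min_{n\le N}r_n\ge cN^{-1/2}$.*

*(iii) For each $N$, some such run with $\theta_n\equiv0$ and $R=1$ has $\min_{n\le N}r_n\ge cN^{-1/4}$.*

*Proof.* (i) Assume $R\le1$. Let $t(x)$ be the output of the first line of (1) at $x$. Put
$$Gx=A^*(Ax-t(x)),\qquad W_\lambda v=v-\lambda F(v-\lambda Fv).$$
The three maps sending $x_n$ to $w_n$ are
$$\Phi_1x=W_{1/4}(x-\tfrac14Gx),\quad\Phi_2x=W_{1/4}(x-\tfrac12Gx),\quad\Phi_3x=W_{1/2}(x-\tfrac12Gx).$$
Since $I-W_{1/4}$ is $\frac5{16}$-Lipschitz, $\|\Phi_1x-\Phi_2x\|\ge\frac{11}{64}\|Gx\|$. Also,
$$W_{1/4}v-W_{1/2}v=\tfrac14F(v-\tfrac12Fv)+\tfrac14\big[F(v-\tfrac12Fv)-F(v-\tfrac14Fv)\big]$$
has norm at least $(\frac18-\frac1{16})\|Fv\|$. Therefore
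$$\|Gx\|+\|Fx\|\le K\big(\|\Phi_1x-\Phi_2x\|+\|\Phi_2x-\Phi_3x\|\big).$$

Each $\Phi_j$ is $K$-Lipschitz by Lemma 3.4, and any three consecutive iterations use all three maps. Hence, for $n\ge3$,
$$\|Gx_n\|+\|Fx_n\|\le K\big(\Delta_n+\Delta_{n-1}+\|h_{n-1}\|+\|h_{n-2}\|\big).\tag{18}$$
Up to a factor $K$, the left side bounds $\|Ax_n-t_n\|$, $\|x_n-v_n\|$, $\|x_n-z_n\|$ and $\|x_n-w_n\|$.

Two components of $r_n$ remain. Adding (2) for $y_n$ and $t_n$, each tested at the other, and using (b2), gives $\|t_n-y_n\|^2\le\beta_n\|q_n-y_n\|^2$. Thus
$$(1-\sqrt{\beta_n})\|Ax_n-y_n\|\le\|Ax_n-t_n\|.$$
Furthermore,
$$\alpha_n\|s_n-Ts_n\|\le\Delta_n+\|w_n-x_n\|+\|x_n-u_n\|.$$

Now define $X,Y,Z$ by summing over $2\le n\le N$. By (4), $r_1,r_2\le K$. So (18) and the subsequent estimates give $X\le K(1+Y+Z)$. On the other hand, summing (7) and keeping its negative term gives
$$Y+2|\theta|(1+\theta)Z\le K(1+\sqrt X).$$
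Hence $|\theta|(1+\theta)X\le K(1+\sqrt X)$ for every $N$, which proves (i).

(ii) Repeat the construction of Lemma 3.8 with $\varepsilon=0$, so that $F=0$ and $\lambda_n$ plays no role. Then $e_n=0$, and $g_n$ has the root
$$\tau_n=2\langle\nu_n,h_n-m_n\rangle/\|\nu_n\|^2.$$
By (12), (13) and $-1<\theta<0$, this root lies in $[\rho/(4\sqrt N),\bar\tau]$. Step 4 applies unchanged, and $r_n\ge\|s_n-u_n\|\ge\tau_n$.

(iii) Apply Lemma 3.8 with $\theta_n\equiv0$ and the prescribed cycle. □

## 4. Examples

**Example 4.1.** In (9), take $\varepsilon=1/40$ and $\kappa_n=(-1)^n/2$. Then
$$F_1x=ix/20,\qquad F_2x=-ix/5,\qquad Tx=\bar x,$$
and $\gamma_n$ alternates between $200/1603$ and $600/1603$. Start from $x_1=1$.

For $\theta_n\equiv1/10$, the left side of (10) is at least $0.3025$, while its right side is $0.2725$. Hence $x_n=1$ for all $n$, although $S=\{0\}$. For $\theta_n\equiv0$ or $\theta_n\equiv-1/10$, Corollary 3.7 gives $x_n\to0$.

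This failure is stable. By periodicity, it rests on the three strict inequalities $\phi_n(x_1)<0$, $n=1,2,3$. These persist for nearby starting points. They also persist when $F_j$ and $T$ are replaced by $F_j+\mu I$ and $(1-\mu)T$ for small $\mu>0$. So the algorithm can fail on an open set of starting points even when both bifunctions are strongly monotone and $T$ is a linear contraction.

**Example 4.2.** Table 1 lists the orders given by Theorems 3.9 and 3.11 for a fixed constant $\theta$, as $N\to\infty$.

*Table 1: Worst-case order of the best residual.*

| Class of runs | Inertia | Exact order |
|---|---|---|
| $\mathcal R_\delta$, $0\le\delta\le1$ | $\theta=0$ | $N^{-1/4}$ |
| $\mathcal R_\delta$, $0\le\delta\le1$ | $-1\le\theta<0$ | $N^{-1/6}$ |
| $\mathcal R_0$ (constant step sizes and (b5)) | $\theta>0$ | $N^{-1/6}$ |
| $\mathcal R_\delta$, fixed $\delta>0$ | $\theta>0$ | no decay |
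| Class of Theorem 3.11 | $-1<\theta<0$ | $N^{-1/2}$ |

Neither ingredient of the last row suffices alone. Without inertia, Theorem 3.11(iii) gives the lower bound $cN^{-1/4}$. With constant step sizes, Lemma 3.8 gives a lower bound of order $N^{-1/6}$ for data of the same kind.

## 5. Conclusion

We have obtained three sharp statements about the algorithm of [6].

(1) For nonnegative inertia, the hypothesis $\theta_n\to0$ can be weakened to $\liminf\theta_n=0$ and no further. The constants that always give convergence are exactly those in $[-1,0]$.

(2) Under (M), inertia does not improve the worst-case order $N^{-1/4}$ on any of the classes $\mathcal R_\delta$. A nonzero constant worsens it to $N^{-1/6}$ or prevents decay altogether.

(3) Under the additional assumptions of Theorem 3.11, inertia in $(-1,0)$ combined with cyclic step sizes gives the exact order $N^{-1/2}$.

The mapping in Lemma 3.8 depends on $N$ and is only shown to be quasi-nonexpansive. We have not determined whether the exponent $1/6$ remains sharp for nonexpansive $T$.
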